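# Which Features Does a Three-Layer Network Learn Exactly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonlinear feature learning in three-layer networks typically contain an *error floor*, a term that decays with the dimension but not with the sample size or the width. We ask for which features the floor is really there. For the layer-wise algorithm of Nichani, Damian and Lee, with ReLU activations and inputs on the sphere, we find a dichotomy. A primitive polynomial feature is learned exactly under every monotone link if and only if it is an isoparametric polynomial of degree 1, 2, 4 or 6. If it is not isoparametric, it is learned exactly under at most one polynomial link. In dimension above 26 this leaves three families: linear forms, squared norms of projections, and quartics built from Clifford algebras. We then prove matching upper and lower bounds on the floor for quadratic features, with no incoherence assumption. Its order is the squared distance from $A^2$ to $\mathrm{span}(I,A)$. Finally, we exhibit an asymptotically Gaussian quartic feature whose floor stays bounded away from zero.

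## 1 Introduction

A standard model of hierarchical learning is a target $f^*=g\circ h$, where $h$ is a scalar feature and $g$ is a link function. Nichani, Damian and Lee [14] showed how a three-layer network can exploit this structure. One gradient step on the middle layer computes approximately $\mathbb Kf^*$, where $\mathbb K$ is the kernel operator of the first layer. The outer layer then fits a univariate function of $\mathbb Kf^*$.

In their single-index example $\mathbb Kf^*$ is proportional to $h$, and nothing is lost. For a quadratic feature they prove approximate proportionality, using a central limit theorem for incoherent quadratic forms. This leaves a term of order at least $d^{-1/6}$ in their bound, however much data is available. They ask whether the framework extends beyond quadratic features.

Proportionality is more than the network needs. It is enough that $\mathbb Kf^*$ and $h$ have the same level sets, which is a geometric condition and can hold in a fixed dimension. This suggests the following question:

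<p align="center"><i>For which features does layer-wise training have no error floor, and how large is the floor for the others?</i></p>

### 1.1 Our contributions

We study the algorithm of [14] without modification. Its limiting loss is $\mathcal E(f^*)=\mathbb E\,\mathrm{Var}(f^*\mid\mathbb Kf^*)$ (Proposition 1).

- **Classification.** Theorem 1 identifies the primitive polynomial features for which $\mathcal E(g\circ h)=0$ under every monotone link, in every dimension $d\ge3$. They are the isoparametric polynomials of Cartan and Münzner, apart from the cubic ones. In high dimension the quadratic and quartic ones also tolerate non-monotone links, with polynomial sample complexity (Theorem 2).

- **The sharp floor for quadratic features.** For a normalized quadratic form with matrix $A$, the floor is $O(\delta(A)^2)$, where $\delta(A)$ is the distance from $A^2$ to $\mathrm{span}(I,A)$. For increasing, strictly convex links this order is attained for every $A$ (Theorem 3).

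- **Gaussian approximation does not suffice.** There is an asymptotically Gaussian harmonic quartic $h$ such that no function of the learned feature has non-vanishing correlation with $h$ (Theorem 4).

### 1.2 Related Work

**Nonlinear feature learning.** Exact recovery of a linear feature from correlations goes back to Brillinger [4]. For nonlinear features, the analyses following [14] use approximate versions of Stein's lemma. Wang, Nichani and Lee [20] treat a class of nearly Gaussian polynomials of any degree, with a different first stage. Fu et al. [11] treat several incoherent quadratic features, and Dandi et al. [9] study deeper hierarchies.

The sharpest estimate we know for Lipschitz links is Lemma 4.2 of Tabanelli et al. [19]. For Gaussian inputs and $\|A\|_{op}=O(d^{-1/2})$, it gives squared error $\tilde O(1/d)$ for the quadratic component of the target. These are all upper bounds on the error. To our knowledge, neither a lower bound on the floor nor a characterization of its vanishing was known.

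**Isoparametric geometry.** We use the structure theory of Münzner [13] and the classification completed by Chi [7]; see [6] for a survey. The connection with the Laplacian is well known. Mendes and Radeschi [12] characterize Cartan–Münzner polynomials through algebras preserved by the Laplacian, Savo [16] characterizes isoparametric tubes through heat flow, and Provenzano and Savo [15] compute the radial spectrum. Lemma 4 below records the facts of this kind that we need.

Those characterizations assume invariance of a whole algebra or along a whole flow. Our rigidity result needs only two targets and one application of a nonlocal operator. The converse needs more than invariance, since the learned feature must also separate the level sets.

## 2 Preliminaries

### 2.1 Problem Setup

**Data distribution.** The input $x$ is uniform on the unit sphere $S^{d-1}$ with $d\ge3$, and $f^*$ is bounded. We have two independent datasets of size $n$.

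**Network.** The first layer has $m_2$ neurons $\sigma(v_l\cdot x)$, where the $v_l$ are uniform on $S^{d-1}$ and $\sigma=\sqrt d\,\mathrm{ReLU}$. The factor $\sqrt d$ matches the scaling of [14]. The second layer has $m_1$ ReLU neurons, and the outer weights start at random signs $\epsilon_j$.

**Training algorithm.** Stage 1 of [14, Algorithm 1] takes one gradient step on the middle layer, starting from zero with the convention $\mathrm{ReLU}'(0)=1$. It then draws biases $b_j\sim\mathcal N(0,1)$. The network becomes

$$
f(x;a)=\frac1{m_1}\sum_{j}a_j\,\mathrm{ReLU}\big(\epsilon_j\eta\,\hat\phi(x)+b_j\big),\qquad
\hat\phi(x)=\frac1{nm_2}\sum_{i,l}f^*(x_i)\,\sigma(v_l\cdot x_i)\,\sigma(v_l\cdot x),
$$

where $\eta$ is the rescaled step size. Stage 2 runs gradient descent over $a$ on the squared loss of the second dataset plus $\lambda\|a\|^2/m_1$. In upper bounds we run this strongly convex problem to convergence. We write $\mathcal L$ for the population squared loss of the output.

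### 2.2 Technical definitions

Let $K(x,x')=\mathbb E_v[\sigma(v\cdot x)\sigma(v\cdot x')]$ and $\mathbb Kf(x)=\mathbb E_{x'}[K(x,x')f(x')]$.

**Definition 1 (Error floor).** $\mathcal E(f)=\inf_q\|f-q\circ\mathbb Kf\|^2$, where $q$ ranges over Borel functions.

The floor describes the algorithm itself, and not only one analysis of it.

**Proposition 1.**

(a) *With suitable $\eta$ and $\lambda$, $\limsup\mathbb E\mathcal L\le\mathcal E(f^*)$ as $n,m_1,m_2\to\infty$.*

(b) *If $\nabla\mathbb Kf^*\ne0$ almost everywhere, then $\mathcal L\ge\mathcal E(f^*)-o_P(1)$ as $n,m_2\to\infty$. This holds uniformly over $m_1$, the hyperparameters and the stopping time.*

The hypothesis of (b) holds whenever $f^*$ is real analytic and $\mathbb Kf^*$ is nonconstant.

Polynomials are regarded as functions on the sphere. The degree of one is the least degree of a representative.

**Definition 2.** A nonconstant polynomial $h$ is *primitive* if it is not of the form $p\circ t$ for polynomials $p,t$ with $\deg p\ge2$. It is *isoparametric* if $|\nabla h|^2$ and $\Delta h$ are polynomials in $h$.

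Every nonconstant polynomial is a polynomial in a primitive one, and the outer polynomial can be absorbed into the link. So primitivity does not restrict the class of targets.

### 2.3 Notation

The gradient $\nabla$, divergence and Laplacian $\Delta$ are those of $S^{d-1}$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. The space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$ has dimension $N_\ell$ and orthogonal projection $P_\ell$. On this space $\Delta=-\mu_\ell$ with $\mu_\ell=\ell(\ell+d-2)$, and $\mathbb K$ acts as a scalar $\gamma_\ell$. Constants $c,C>0$ do not depend on $d$ or on the feature.

## 3 Main Result

**Theorem 1.** *Let $d\ge3$ and let $h$ be a primitive polynomial.*

(a) *If $h$ is not isoparametric, then up to $g\mapsto\alpha g+\beta$ there is at most one nonconstant polynomial $g$ with $\mathcal E(g\circ h)=0$.*

(b) *If $h$ is isoparametric, its degree is 1, 2, 3, 4 or 6. In degrees 1, 2, 4 and 6, $\mathcal E(g\circ h)=0$ for every monotone $g$. In degree 3, $\mathcal E(g\circ h)>0$ for every strictly monotone $g$.*

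**Corollary 1.** *Let $d>26$. A primitive polynomial has zero floor under every monotone link if and only if it is an affine function of one of*

$$
w\cdot x,\qquad |\Pi x|^2,\qquad \sum_{i=0}^r(x^TA_ix)^2. \tag{1}
$$

*Here $\Pi$ is an orthogonal projection, and the $A_i$ are symmetric matrices with $A_iA_j+A_jA_i=2\delta_{ij}I$.*

The proofs are in Appendix C. We make three remarks.

1. The exceptional link in (a) can occur. If $h$ is a harmonic of even degree, the identity link has zero floor. For such an $h$, success under a single nonlinear polynomial link forces success under every monotone link.

2. Part (b) needs no smoothness, so it covers thresholds and ReLU. The depth-separation target of [14] is a monotone function of some $|\Pi x|^2$. Its floor, bounded there by $\tilde O(d^{-1/6})$, is zero.

3. The third family in (1) consists of the Clifford quartics of Ferus, Karcher and Münzner [10]. An example is $(|y|^2-|z|^2)^2+4(y\cdot z)^2$, where $x=(y,z)$ is split into halves.

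### 3.1 Proof Sketch

For (a), zero floor forces $\mathbb K(g\circ h)$ into the algebra $\mathbb R[h]$. We measure the distance of a polynomial from this algebra by the least degree of a remainder. To leading order, $\mathbb K$ and $\Delta$ move $g\circ h$ out of the algebra in the same direction. For $\Delta$ and a link of degree $m$, this direction is governed by

$$h\,\Delta h+(m-1)|\nabla h|^2 .$$

The expression is affine in $m$. If its leading obstruction vanishes for two values of $m$, then $h$ is isoparametric.

For (b), the heat flow acts on functions of an isoparametric $h$ as a one-dimensional diffusion, which preserves monotonicity. We show that on even functions of mean zero the ReLU kernel is a positive mixture of heat operators. Hence $\mathbb K(g\circ h)$ is a strictly monotone function of $h$, and the outer layer can invert it.

## 4 Examples

### 4.1 Warmup: non-monotone links

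In high dimension, a small correlation between target and feature can replace monotonicity.

**Theorem 2.** *Let $d\ge14$, and let $F$ be an isoparametric polynomial of degree $k\in\{2,4\}$ with range $[-1,1]$. Let $f^*=g\circ F$ satisfy $\|f^*\|=1$ and $\|P_kf^*\|\ge C/\sqrt d$, for a sufficiently large absolute constant $C$. Then $\mathcal E(f^*)=0$. If moreover $g\in C^2[-1,1]$, then with suitable $\eta$ and $\lambda$,*

$$\mathbb E\mathcal L\le\frac{\mathrm{poly}(d,\|g\|_{C^2})}{\min(n,m_1,m_2)}.$$

### 4.2 Quadratic features

Let $h=d\,x^TAx$, where $A$ is symmetric, $\operatorname{tr}A=0$ and $\|A\|_F^2=\frac{d+2}{2d}$. This is the normalization of [14], and it gives $\|h\|=1$. Define

$$
\delta(A)^2=\min_{\alpha,\beta}\|A^2-\alpha A-\beta I\|_F^2
=\operatorname{tr}A^4-\frac{(\operatorname{tr}A^3)^2}{\operatorname{tr}A^2}-\frac{(\operatorname{tr}A^2)^2}{d}.
$$

**Assumption 1.** The link $g\in C^2(\mathbb R)$ is 1-Lipschitz, and $g''$ has polynomial growth.

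In Theorems 3 and 4 the link is fixed, and constants may depend on it.

**Theorem 3.** *Let $g$ satisfy Assumption 1.*

(a) *For each $c_0>0$ there are $C,d_0$ such that $\mathcal E(g\circ h)\le C\delta(A)^2$ whenever $d\ge d_0$ and $|\mathbb E[g(h)h]|\ge c_0$.*

(b) *Suppose $g'>0$ and $g''>0$ everywhere, as for softplus. Then for all sufficiently large $d$ and every $A$,*

$$c\,\delta(A)^2\le\mathcal E(g\circ h)\le C\,\delta(A)^2 .$$

The bound in [14] is $\tilde O(\|A\|_{op}^{1/3})$. Since $\delta(A)\le\|A\|_{op}$, part (a) improves the exponent from $1/3$ to $2$. For a normalized Wigner matrix, $\delta(A)^2\sim1/(4d)$. The floor in (b) is then $\Theta(1/d)$, so this exponent is optimal. On the other hand, $\delta(A)=0$ whenever $A$ has two distinct eigenvalues, even if $\|A\|_{op}=\Theta(1)$.

**Proof Sketch.** In place of a central limit theorem we use an exact identity $\mathbb E[g(h)xx^T]=\Phi(A)/d$, where $\Phi$ is a scalar function with bounded second derivative. The quadratic part of the learned feature therefore deviates from $h$ by $O(\delta(A))$, and by $\Theta(\delta(A))$ when $g''>0$. To show that no outer function can repair this, we construct a divergence-free vector field $V$. The function $V\cdot\nabla\mathbb Kf^*$ is orthogonal to every function of $\mathbb Kf^*$, yet correlates with $f^*$. Full proofs for this section are in Appendix D.

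## 5 A Separation Between Quartic Features

For quadratic features, incoherence makes the floor vanish as $d\to\infty$. The analogue in degree four is false. Let $d=4r$ and $\zeta_j=x_{2j-1}+ix_{2j}$, and define $h\in\mathcal H_4$ by

$$h\propto\operatorname{Re}\sum_{j=1}^r\zeta_j^4,\qquad\|h\|=1 .$$

**Theorem 4.** *Let $g$ satisfy Assumption 1 with $g',g''>0$, and let $f^*=g\circ h$. As $d\to\infty$, the feature $h$ converges in law to $Z\sim\mathcal N(0,1)$. Nevertheless,*

$$\big\|\mathbb E[h\mid\mathbb Kf^*]\big\|=O(d^{-1/4})\qquad\text{and}\qquad\liminf_{d\to\infty}\mathcal E(f^*)\ge(\mathbb Eg'(Z))^2>0 .$$

The link creates a quadratic component of size $d^{-1/2}$. The kernel amplifies it by $d^2$ relative to the quartic signal, so the network learns this component instead. For a Clifford quartic the quadratic component vanishes identically, and the floor under the same link is zero. The proof is in Appendix E.

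## 6 Discussion

For this training procedure, approximate Gaussianity of the feature is neither necessary nor sufficient. Exact learning is governed by the isoparametric equations. For quadratic features, the size of the floor is governed by the defect in those equations.

Our lower bounds concern the algorithm of [14], and do not apply to other first stages such as that of [20]. Theorem 1(a) is restricted to polynomial features and links. We leave open the classification of non-polynomial features, and a two-sided estimate like Theorem 3 in higher degree.

## A Preliminaries on the Sphere

We use the following standard inequalities.

- For $Y\in\mathcal H_\ell$, we have $\|Y\|_\infty\le\sqrt{N_\ell}\|Y\|$ and $\|\nabla Y\|_\infty\le\ell\|Y\|_\infty$.
- (Markov) A univariate polynomial $u$ of degree $j$ satisfies $\|u'\|_\infty\le j^2\|u\|_\infty$ on $[-1,1]$.
- (Hypercontractivity [3]) A polynomial $Y$ of degree $\ell$ satisfies $\|Y\|_p\le(p-1)^{\ell/2}\|Y\|$ for $p\ge2$. By Minkowski's inequality, so does a polynomial vector field.

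If $x\cdot x'=\cos\theta$, then $K(x,x')=\frac1{2\pi}(\sin\theta+(\pi-\theta)\cos\theta)$ [8]. Thus $K$ is strictly increasing in $x\cdot x'$, and $\sum_\ell\gamma_\ell N_\ell=K(x,x)=\frac12$. The Gegenbauer expansion of ReLU, computed for instance in [14], gives $\gamma_\ell=0$ for odd $\ell\ge3$, and

$$
\gamma_0=\frac d4(\mathbb E|x_1|)^2,\qquad\gamma_1=\frac1{4d},\qquad
\gamma_{\ell+2}=\Big(\frac{\ell-1}{\ell+d+1}\Big)^2\gamma_\ell\quad(\ell\text{ even}). \tag{2}
$$

In particular $\gamma_0>\gamma_1>\gamma_2>\gamma_4>\gamma_6>\cdots>0$, with $\gamma_2=\Theta(d^{-2})$ and $\gamma_4=\Theta(d^{-4})$.

**Lemma 1.** *There is a positive measure $\nu$ on $(0,\infty)$, with unbounded support, such that $\gamma_\ell=\int e^{-t\mu_\ell}\,\nu(dt)$ for all even $\ell\ge2$.*

*Proof.* By (2), for even $\ell\ge2$ the number $\sqrt{\gamma_\ell}$ is a fixed multiple of $\int_0^1u^{(\ell-3)/2}(1-u)^{d/2}du$. Squaring gives $\gamma_\ell=\int e^{-y\ell}\,\omega(dy)$ for a positive measure $\omega$ on $(0,\infty)$. Put $\alpha=(d-2)/2$, so that $\ell=\sqrt{\mu_\ell+\alpha^2}-\alpha$. The classical subordination formula reads

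$$
e^{-y\ell}=e^{\alpha y}\int_0^\infty\frac{y\,e^{-y^2/4t}}{2\sqrt\pi\,t^{3/2}}\,e^{-t\alpha^2}e^{-t\mu_\ell}\,dt .
$$

Integrate against $\omega$ and apply Tonelli's theorem. ∎

For $k\in\{2,4\}$, define $T_k=\sum_{\ell\ge2k}(\gamma_\ell/\gamma_k)P_\ell$. By (2), $\|T_2\|_{op}\le d^{-2}$.

**Lemma 2.** *For $d\ge14$ and $k\in\{2,4\}$, we have $\sum_{\ell\ge2k}\ell^4(\gamma_\ell/\gamma_k)\sqrt{N_\ell}\le C$. Moreover, $T_2f\in C^1$ for every $f\in L^2$, and $\|\nabla T_2f\|_4\le Cd^{-3/4}\|f\|$.*

*Proof.* For $\ell\ge2k$,

$$N_\ell\ge\binom{\ell+d-2}{\ell}=\prod_{i=1}^\ell\Big(1+\frac{d-2}i\Big)\ge c\,d^{2k}\ell^{12},$$

where we used $d-2\ge12$ in the factors with $i>2k$. Since $\gamma_\ell\le1/N_\ell$, the $\ell$-th term of the sum is at most $C\ell^{-2}$. It follows that the series for $T_2f$ converges in $C^1$ and that $\|\nabla T_2f\|_\infty\le C\|f\|$. Also,

$$\|\nabla T_2f\|\le\sup_{\ell\ge4}\sqrt{\mu_\ell}\,\frac{\gamma_\ell}{\gamma_2}\,\|f\|\le Cd^{-3/2}\|f\| .$$

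Interpolating between these two bounds gives the $L^4$ bound. ∎

**Lemma 3.** *Let $\phi\in C^1$, and let $V$ be a smooth tangent field with $\operatorname{div}V=0$. Then $\mathbb E[V\cdot\nabla\phi\mid\phi]=0$. Consequently, for $f\in L^2$,*

$$|\mathbb E[f\,V\cdot\nabla\phi]|\le\big\|f-\mathbb E[f\mid\phi]\big\|\,\|V\cdot\nabla\phi\| .$$

*Proof.* If $q$ is continuous with antiderivative $Q$, then $q(\phi)V\cdot\nabla\phi=\operatorname{div}(Q(\phi)V)$ has mean zero. The inequality follows from Cauchy–Schwarz. ∎

## B Proofs for Section 2

*Proof of Proposition 1.* We may assume $f^*\ne0$. Put $\phi=\mathbb Kf^*$ and $\eta=1/(d\|f^*\|_\infty)$. Then $\eta\hat\phi(x)$ is an average of terms indexed by $(i,l)$, each with mean $\eta\phi(x)$. These terms and their gradients are bounded by 1, and two terms sharing neither index are independent. Hence

$$
\mathbb E\|\eta(\hat\phi-\phi)\|^2\le\frac1n+\frac1{m_2},\qquad
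\mathbb E\|\eta\nabla(\hat\phi-\phi)\|^2\le\frac1n+\frac1{m_2}. \tag{3}
$$

(a) We use two known results.

- By [14, Lemma 3], every $q\in C^2[-1,1]$ can be written on $[-1,1]$ as $q(z)=\mathbb E_{\epsilon,b}[v(\epsilon,b)\,\mathrm{ReLU}(\epsilon z+b)]$, with $|v|\le C\|q\|_{C^2}$.
- By [18, Corollary 13.10], for a nonnegative, convex, $\beta$-smooth loss and $\lambda\ge2\beta/n$, the minimizer of the empirical risk plus $\lambda|w|^2$ has expected risk at most $(1+\frac{48\beta}{\lambda n})\inf_w(\mathrm{risk}(w)+\lambda|w|^2)$.

Condition on Stage 1. In the variable $w=a/\sqrt{m_1}$ our loss is $2R^2$-smooth, where $R^2=m_1^{-1}\sum_j(1+|b_j|)^2$ has mean at most 4. Take $\lambda=\lambda_0R^2$ with $\lambda_0\ge4/n$, and compare with $a_j=v(\epsilon_j,b_j)$. Over the draw of $(\epsilon_j,b_j)$, the comparison network has mean $q(\eta\hat\phi(x))$ and variance at most $C\|q\|_{C^2}^2/m_1$. Writing $n_*=\min(n,m_1,m_2)$ and using (3), we obtain

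$$
\mathbb E\mathcal L\le\Big(1+\frac{96}{\lambda_0n}\Big)\left[\Big(\|f^*-q(\eta\phi)\|+\frac{C\|q\|_{C^2}}{\sqrt{n_*}}\Big)^2+C\lambda_0\|q\|_{C^2}^2\right]. \tag{4}
$$

Take $\lambda_0=n^{-1/2}$ and let $n_*\to\infty$. Then take the infimum over $q$, using that $C^2$ functions are dense in $L^2$ of the law of $\eta\phi$.

(b) For any hyperparameters, the output is a continuous function of $\hat\phi$. Clipping it at $\pm\|f^*\|_\infty$ does not increase the loss. After expanding the square, it therefore suffices to show that for each $w\in L^1$,

$$\sup_{q\text{ continuous},\ |q|\le1}\big|\mathbb E_x[w\,(q(\hat\phi)-q(\phi))]\big|\to0\quad\text{in probability}.$$

The functions $X\cdot\nabla\phi$, with $X$ a smooth tangent field, are dense in $L^1$. Indeed, a bounded $u$ orthogonal to all of them satisfies $u\nabla\phi=0$, so $u=0$. We may thus assume $w=X\cdot\nabla\phi$. With $Q'=q$, integration by parts gives

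$$
\mathbb E_x[w\,(q(\hat\phi)-q(\phi))]=\mathbb E_x[q(\hat\phi)\,X\cdot\nabla(\phi-\hat\phi)]-\mathbb E_x[(Q(\hat\phi)-Q(\phi))\operatorname{div}X].
$$

Since $Q$ is 1-Lipschitz, (3) shows that both terms tend to zero uniformly in $q$. ∎

For the remark after the proposition, recall that $f$ is real analytic exactly when $\|P_\ell f\|$ decays exponentially. So $\mathbb K$ preserves analyticity, and a nonconstant analytic function has nonzero gradient almost everywhere.

## C Proofs for Section 3

Let $\mathcal P=\mathbb C[x]/(\sum x_i^2-1)$ be the ring of complex polynomial functions on the sphere. Its associated graded ring $\mathbb C[x]/(\sum x_i^2)$ is a domain for $d\ge3$. Hence $\deg(pp')=\deg p+\deg p'$. Also, if $\deg p\le D$, then $\deg(\Delta p+\mu_Dp)<D$.

### C.1 Isoparametric polynomials

**Lemma 4.** *Let $F$ be an isoparametric polynomial of degree $k$ with range $[-1,1]$, and let $\bar z=\mathbb EF$. Then*

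$$|\nabla F|^2=k^2(1-F^2),\qquad\Delta F=-\mu_k(F-\bar z). \tag{5}$$

*If $f\in L^2$ is a function of $F$, then $P_\ell f=0$ unless $k$ divides $\ell$, and $P_{jk}f$ is a polynomial in $F$ of degree at most $j$.*

*Proof.* The polynomial $\Delta F+\mu_kF$ lies in $\mathbb R[F]$ and has degree below $k$, so it is constant. Next, $|\nabla F|^2=\frac12\Delta(F^2)-F\Delta F$ is a quadratic in $F$ with leading coefficient $\mu_k-\mu_{2k}/2=-k^2$. It vanishes at the extreme values $\pm1$. This proves (5).

Thus $\Delta(u\circ F)=(Ju)\circ F$, where

$$Ju=k^2(1-z^2)u''-\mu_k(z-\bar z)u' .$$

On the monomials $z^j$, the operator $J$ is triangular with distinct diagonal entries $-\mu_{jk}$. So it has an eigenpolynomial $p_j$ of each degree $j$, and $p_j\circ F\in\mathcal H_{jk}$. These functions span a dense subspace of the square-integrable functions of $F$. ∎

We quote the following from geometry.

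**Fact 1** (Cartan, Münzner [13]; see [6]). *Suppose $|\nabla F|^2$ and $\Delta F$ are smooth functions of a nonconstant smooth function $F$ on $S^{d-1}$. Near a regular point, the level sets of $F$ are those of a polynomial $G$ satisfying (5), whose degree is 1, 2, 3, 4 or 6.*

**Fact 2** (Cartan, Abresch [1], Chi [7] and earlier work surveyed in [6]). *In Fact 1, degree 3 requires $d\in\{5,8,14,26\}$, and degree 6 requires $d\in\{8,14\}$. In degree 4 with $d\notin\{10,20\}$, $G$ is an affine function of a Clifford quartic as in (1).*

### C.2 Rigidity

The next lemma is a spherical version of a known property of closed polynomials [2].

**Lemma 5.** *Let $h$ be primitive, and let $p$ be a real polynomial with $\nabla p\wedge\nabla h=0$ on a nonempty open set. Then $p\in\mathbb R[h]$.*

*Proof.* By stereographic projection, the fraction field of $\mathcal P$ is purely transcendental over $\mathbb C$. By the Jacobian criterion, $\mathbb C(p,h)$ has transcendence degree one. The generalized Lüroth theorem [17, §1.2] says that any such subfield equals $\mathbb C(t)$ for some $t$.

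After a Möbius change of $t$, we can write $h=a(t)/b(t)$ with $\deg a>\deg b$. Then $t$ is integral over $\mathbb C[h]$. The complex sphere is smooth and irreducible, so $\mathcal P$ is integrally closed, and $t\in\mathcal P$.

Now let $a(t)/b(t)$ be any element of $\mathcal P\cap\mathbb C(t)$, written in lowest terms. Bézout's identity gives $1/b(t)\in\mathcal P$. Since degrees add, $b$ is constant. Therefore $\mathcal P\cap\mathbb C(p,h)=\mathbb C[t]$.

This ring is closed under conjugation, so it contains $\operatorname{Re}t$ and $\operatorname{Im}t$. Both have degree at most $\deg t$, so both are affine in $t$. One of them is nonconstant, so we may take $t$ real. Then $p,h\in\mathbb R[t]$, and $h$ is affine in $t$ by primitivity. ∎

The key lemma holds for any rotation-invariant kernel.

**Lemma 6.** *Let $h$ be a non-isoparametric polynomial of degree $k\ge1$. There is an integer $m_0$ with the following property. If $g$ is a polynomial of degree $m\ge1$ with $m\ne m_0$, and $\gamma_{mk}\ne\gamma_\ell$ for all $\ell<mk$, then $\mathbb K(g\circ h)\notin\mathbb R[h]$.*

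*Proof.* Define the *reduced degree* $\rho(p)=\min_{a\in\mathbb R[h]}\deg(p-a)$. It equals $-\infty$ exactly on $\mathbb R[h]$, and $\rho(p+p')\le\max(\rho(p),\rho(p'))$.

**Step 1: $\rho(hp)=k+\rho(p)$.** We may assume $p\notin\mathbb R[h]$ and $\deg p=\rho(p)$. If $\rho(hp)<\deg(hp)$, then $\deg(hp-\alpha h^j)<\deg(hp)$ for some $\alpha$ and some $j\ge1$. Dividing by $h$ gives $\deg(p-\alpha h^{j-1})<\deg p$, a contradiction.

**Step 2: the Laplacian.** Since $h$ is not isoparametric, we can define an integer $s$ by

$$2k-s=\max\big(\rho(h\Delta h),\ \rho(|\nabla h|^2)\big).$$

The polynomial $R_m=h\Delta h+(m-1)|\nabla h|^2$ satisfies $\rho(R_m)\le2k-s$. Strict inequality holds for at most one value $m=m_0$, because any two of the $R_m$ have both $h\Delta h$ and $|\nabla h|^2$ in their span. Since $h^2\Delta(h^m)=mh^mR_m$, Step 1 gives

$$\rho(\Delta h^m)\le mk-s\quad\text{for all }m\ge1,\qquad\text{with equality if }m\ne m_0. \tag{6}$$

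As $\deg(\Delta h^m+\mu_{mk}h^m)<mk$, we also have $s\ge1$.

**Step 3: the kernel.** Let $f=g\circ h$ and $D=mk$. By (6), $\rho(\Delta f)=D-s$. Put

$$W=\mathrm{span}(1,h,\dots,h^{m-1})+\{p:\deg p<D-s\}.$$

Every element of $W$ has reduced degree below $D-s$. By (6), $W$ is invariant under $\Delta$. Being finite dimensional, it is then invariant under every $P_\ell$.

Write $(\Delta+\mu_D)f=a+p$ with $a\in\mathbb R[h]$ and $\deg p=\rho(p)=D-s$. The left side has degree below $D$, so $a\in W$. Setting $Y=P_{D-s}\,p$, we get

$$(\Delta+\mu_D)f\in Y+W,\qquad\rho(Y)=D-s .$$

Apply the operator $\sum_{\ell<D}\frac{\gamma_\ell-\gamma_D}{\mu_D-\mu_\ell}P_\ell$, which preserves $W$. This yields

$$(\mathbb K-\gamma_D)f\in\frac{\gamma_{D-s}-\gamma_D}{\mu_D-\mu_{D-s}}\,Y+W .$$

The coefficient of $Y$ is nonzero by hypothesis. So $\rho(\mathbb Kf)=D-s$, and $\mathbb Kf\notin\mathbb R[h]$. ∎

*Proof of Theorem 1(a).* Polynomials of degree one are isoparametric, so $k=\deg h\ge2$. Let $g$ be a nonconstant polynomial such that $f=g\circ h$ has zero floor. Then $(\mathbb Kf,f)$ lies almost surely on the graph of a Borel function, which is a null set in $\mathbb R^2$. So this map is nowhere a submersion, and $g'(h)\,\nabla\mathbb Kf\wedge\nabla h=0$. By Lemma 5, $\mathbb Kf=U\circ h$ for a polynomial $U$.

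Suppose $k$ is odd. By (2),

$$U(h(x))-U(h(-x))=2\gamma_1P_1f(x).$$

The left side is divisible by $h(x)-h(-x)$, which has degree $k\ge3$. The right side has degree at most one, so both vanish. Thus $\mathbb Kf$ is even, and so is $f$, which is a function of it.

Now suppose $g_1$ and $g_2$ both have zero floor, with $1,g_1,g_2$ linearly independent. For every nonzero $g$ in their span, $\mathbb K(g\circ h)\in\mathbb R[h]$. Moreover $g\circ h$ has even degree $D$, either because $k$ is even or because $g\circ h$ is an even function. By (2), $\gamma_D$ differs from every other $\gamma_\ell$. Lemma 6 then forces $\deg g=m_0$. But a two-dimensional space of polynomials contains nonzero elements of two different degrees, a contradiction. ∎

### C.3 Exact learning

*Proof of Theorem 1(b).* Rescale $h$ to $F$ with range $[-1,1]$, and let $k=\deg F$. The polynomial $G$ of Fact 1 lies in $\mathbb R[F]$ by Lemma 5. So $k$ divides $\deg G$, and $k\in\{1,2,3,4,6\}$. Let $f=g\circ F$. We may assume that $g$ is nondecreasing and that $f$ is not almost surely constant, so $\mathrm{Cov}(f,F)>0$.

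**Even $k$.** Let $\mathcal C\subset L^2$ be the closed convex cone of nondecreasing functions of $F$. We first show that $e^{t\Delta}f\in\mathcal C$ for all $t\ge0$. Approximating $g$ by its Bernstein polynomials, we may assume for this step that $g$ is a nondecreasing polynomial. Then $e^{t\Delta}f=u_t\circ F$ with $u_t=e^{tJ}g$, and $v_t=e^{t\mu_k}u_t'$ solves

$$\partial_tv=k^2(1-z^2)v''-\big(2k^2z+\mu_k(z-\bar z)\big)v' .$$

The right side is nonnegative at any minimum of $v_t$ over $[-1,1]$. This is clear in the interior. At an endpoint the diffusion coefficient vanishes and the drift points inward. The maximum principle gives $v_t\ge0$, as required.

We return to general $g$. By Lemma 4, $P_kf=b(F-\bar z)$ with $b>0$. By Lemma 4 and Markov's inequality, the higher components of $e^{t\Delta}f$ form a function of $F$ whose derivative is bounded by

$$\sum_{j\ge2}j^2\sqrt{N_{jk}}\,e^{-t\mu_{jk}}\|f\|=o(e^{-t\mu_k})\qquad(t\to\infty).$$

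Hence $e^{t\Delta}f-\frac b2e^{-t\mu_k}F\in\mathcal C$ for all large $t$. Since $f$ is even, Lemma 1 gives

$$\mathbb Kf-\gamma_0\mathbb Ef=\int e^{t\Delta}(f-\mathbb Ef)\,\nu(dt).$$

The integral converges in $L^2$, and $\nu$ has unbounded support. Therefore $\mathbb Kf-\varepsilon F\in\mathcal C$ for some $\varepsilon>0$. So $\mathbb Kf$ is a strictly increasing function of $F$, and $\mathcal E(f)=0$.

**The case $k=1$.** Here $F=w\cdot x$. Suppose $w\cdot x>w\cdot y$, and let $S$ be the reflection exchanging $x$ and $y$. Then

$$\mathbb Kf(x)-\mathbb Kf(y)=\tfrac12\,\mathbb E_{x'}\big[(K(x,x')-K(y,x'))\,(f(x')-f(Sx'))\big].$$

The first factor has the sign of $(x-y)\cdot x'$. The second has the same sign or vanishes. It cannot vanish almost everywhere, because $\mathbb E[f(x')x']$ is a positive multiple of $w$ and $Sw\ne w$. So $\mathbb Kf(x)>\mathbb Kf(y)$, and $\mathcal E(f)=0$.

**The case $k=3$.** Lemma 4 gives $P_1f=0$, so $\mathbb Kf$ is even. Since $F-\bar z\in\mathcal H_3$ is odd, a strictly monotone function of $F$ is not even. Hence $\mathcal E(f)>0$. ∎

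*Proof of Corollary 1.* There are increasing polynomial links of different degrees. So by Theorem 1(a), a feature with the stated property is isoparametric. Normalize it to $F$ as above. By Fact 2, $\deg G\in\{1,2,4\}$, and $k$ divides $\deg G$.

If $k=1$, then $F$ is linear. If $k=2$, then $F=x^TAx$ for a symmetric $A$, and (5) gives $A^2=I$, so $F=2|\Pi x|^2-1$. If $k=4$, then $G$ is affine in $F$, and Fact 2 applies.

Conversely, when nonconstant, the polynomials $w\cdot x$ with $|w|=1$, $\,2|\Pi x|^2-1$ and $1-2\sum_i(x^TA_ix)^2$ satisfy (5) with $k=1,2,4$, by direct differentiation. Theorem 1(b) applies. ∎

## D Proofs for Section 4

### D.1 Non-monotone links

**Lemma 7.** *Let $d\ge14$, let $F$ be as in Theorem 2, and let $f\in L^2$ be a function of $F$. Then $T_kf=W\circ F$ with $\|W\|_{C^2[-1,1]}\le C\|f\|$.*

*Proof.* By Lemma 4, $P_{jk}f=u_j\circ F$, where $\deg u_j\le j$ and $\|u_j\|_\infty\le\sqrt{N_{jk}}\|f\|$. Apply Markov's inequality twice, and sum using Lemma 2. ∎

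*Proof of Theorem 2.* By (5), $\mu_k\mathrm{Var}F=\mathbb E|\nabla F|^2\le k^2$, so $\mathrm{Var}F\le4/d$. Thus $P_kf^*=b(F-\bar z)$ with $|b|\ge\frac{\sqrt d}2\|P_kf^*\|$. By Lemmas 4 and 7,

$$\mathbb Kf^*=\gamma_k\,U\circ F,\qquad U(z)=\text{const}+bz+W(z).$$

If the constant in the hypothesis is large enough, then $|U'|\ge1$ on $[-1,1]$. Hence $\mathcal E(f^*)=0$.

Take $\eta$ as in Appendix B, and let $q=g\circ(\eta\gamma_kU)^{-1}$. Extend $q$ to $[-1,1]$ by its second-order Taylor polynomials at the endpoints of its domain. Then $f^*=q(\eta\mathbb Kf^*)$, and

$$\|q\|_{C^2}\le C(\eta\gamma_k)^{-2}\|g\|_{C^2}=\mathrm{poly}(d,\|g\|_{C^2}).$$

Apply (4) with $\lambda_0=4/n$. ∎

### D.2 Quadratic features

We may assume $A=\mathrm{diag}(a_i)$, $g(0)=0$ and $d\ge14$. Write $f=g\circ h$, $\delta=\delta(A)$ and $c_1=\mathbb E[fh]$. For traceless symmetric $B$, put $h_B=d\,x^TBx$. Then

$$\mathbb E[h_Bh_{B'}]=\langle B,B'\rangle/\|A\|_F^2,\qquad\tfrac12\le\|A\|_F^2\le1 .$$

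Let $R=A^2-\alpha A-\beta I$ be the component of $A^2$ orthogonal to $I$ and $A$, so that $\|R\|_F=\delta$. Taking traces gives $\beta=\|A\|_F^2/d>0$. Hence $R=(A-z_+I)(A-z_-I)$ with real $z_\pm$, and

$$z_+-z_-\ge2\sqrt\beta\ge\sqrt{2/d}. \tag{7}$$

Orthogonality gives $\sum_i(a_i-z_\pm)(a_i-z_\mp)^2=0$. So each of $z_\pm$ is a weighted average of the $a_i$, and lies in $[\min_i a_i,\max_i a_i]\subset[-1,1]$.

**Lemma 8 (Exact Stein identity).** *Let $\xi\sim\mathrm{Beta}(1,d/2)$ be independent of $x$, and let $\Phi(a)=\mathbb E\,g((1-\xi)h+d\xi a)$. Then $\mathbb E[f\,xx^T]=\Phi(A)/d$.*

*Proof.* The off-diagonal entries vanish by symmetry. For the diagonal we use the size-biasing property that underlies Carlson's Dirichlet averages [5]. The vector $y=(x_1^2,\dots,x_d^2)$ is Dirichlet with all parameters $\frac12$. Reweighting its law by $d\cdot y_i$ raises the $i$-th parameter by one. By the representation through Gamma variables, the resulting law is that of $(1-\xi)y+\xi e_i$. ∎

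**Lemma 9.** *We have $P_2f=c_1h+\psi$, where $\psi=h_B$ for a diagonal $B$ orthogonal to $I$ and $A$, and $\|\psi\|\le C\delta$. If $g''>0$ everywhere, then also $\|\psi\|\ge c\delta$.*

*Proof.* By Lemma 8, $\mathbb E[fh_{B'}]=\langle\Phi(A),B'\rangle$ for every traceless symmetric $B'$. So $B=\|A\|_F^2\,\Phi(A)^\perp$, where $\perp$ denotes the component orthogonal to $I$ and $A$. We have

$$\Phi''(a)=\mathbb E\big[(d\xi)^2g''((1-\xi)h+d\xi a)\big].$$

Each moment of $h$ and of $d\xi$ is bounded uniformly in $d$ and $A$. Hence $|\Phi''|\le C$ on $[-1,1]$. The event $\{|h|\le2,\ 1\le d\xi\le2\}$ has probability at least $c$. So if $g''>0$, then $\Phi''\ge c$ on $[-1,1]$.

Let $L$ be the affine interpolant of $\Phi$ at $z_\pm$. Then $\Phi(a_i)=L(a_i)+\frac12\Phi''(t_i)R_{ii}$ for some $t_i\in[-1,1]$. This gives $\|\Phi(A)^\perp\|_F\le C\delta$. When $g''>0$, it also gives

$$\delta\,\|\Phi(A)^\perp\|_F\ge\langle\Phi(A),R\rangle=\tfrac12\sum_i\Phi''(t_i)R_{ii}^2\ge c\delta^2. \qquad∎$$

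The higher harmonics of $\mathbb Kf$ need not be small compared with $\delta$. The next lemma shows that they are nearly a function of $h$.

**Lemma 10.** *Let $\phi=\mathbb Kf/\gamma_2$. Then $\phi=U(h)+\psi+e$, where $U\in C^1(\mathbb R)$, $|U'-c_1|\le C/\sqrt d$ and $\|e\|\le C\delta/\sqrt d$.*

*Proof.* Since $f$ is even, $\phi=\text{const}+c_1h+\psi+T_2f$. If $\delta\ge1/d$, take $U$ affine and $e=T_2f$, whose norm is at most $d^{-2}$.

Suppose $\delta<1/d$. Round each $a_i$ to the nearer of $z_\pm$, and let $A_0$ be the traceless part of the resulting matrix. Both values occur, since $z_\pm\in[\min_i a_i,\max_i a_i]$. Rounding moves $a_i$ by at most $2|R_{ii}|/(z_+-z_-)$. By (7), the function $h_0=h_{A_0}$ satisfies

$$\|h-h_0\|\le2\sqrt d\,\delta\le1 .$$

Moreover, $h_0$ is an affine function of an isoparametric polynomial $2|\Pi x|^2-1$, with slope at least $\sqrt{d/2}$. By Lemma 7, $T_2(g\circ h_0)=U_0(h_0)$, where $|U_0'|\le C/\sqrt d$ and $|U_0''|\le C/d$ on the range of $h_0$. Extend $U_0$ to a $C^1$ function that is affine outside this range.

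Since $U_0(h_0)$ is orthogonal to $h_0$ and $\mathbb Eh_0=0$, Taylor's formula gives $|U_0'(0)|\,\mathbb Eh_0^2\le\frac Cd\mathbb E|h_0|^3$. By hypercontractivity, $|U_0'(0)|\le C/d$. Hence $|U_0'(z)|\le C(1+|z|)/d$.

Set $U(z)=\text{const}+c_1z+U_0(z)$, so that

$$e=T_2(g\circ h-g\circ h_0)+U_0(h_0)-U_0(h).$$

By Hölder's inequality and hypercontractivity, $\|e\|\le\frac Cd\|h-h_0\|\le C\delta/\sqrt d$. ∎

*Proof of Theorem 3(a).* For large $d$ we have $|U'|\ge c_0/2$, so $q=g\circ U^{-1}$ is $(2/c_0)$-Lipschitz. Therefore $\|f-q(\phi)\|\le\frac2{c_0}\|\psi+e\|\le C\delta$. ∎

The lower bound uses the following vector field.

**Lemma 11.** *Let $u=h_B$ have norm one, with $B$ diagonal and orthogonal to $I$ and $A$. Put*

$$V=h\nabla u-u\nabla h,\qquad\Gamma=|\nabla h|^2|\nabla u|^2-(\nabla h\cdot\nabla u)^2\ge0 .$$

*Then $\operatorname{div}V=0$ and $\mathbb E\Gamma=4d^2\frac{d+2}{d+4}$. For every $\theta\in C^1(\mathbb R)$,*

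$$-2d\,\mathbb E[u\,\theta(h)\,V\cdot\nabla h]=\mathbb E[\theta(h)\,\Gamma]. \tag{8}$$

*Proof.* Both $h$ and $u$ have Laplace eigenvalue $-2d$, so $\operatorname{div}V=0$. The field $\nabla h$ generates the flow $x\mapsto e^{2dtA}x/|e^{2dtA}x|$, and likewise for $\nabla u$. Since $A$ and $B$ commute, so do these flows, and the Lie bracket $[\nabla u,\nabla h]$ vanishes.

Let $Y=|\nabla h|^2\nabla u-(\nabla h\cdot\nabla u)\nabla h$. Then $Y\cdot\nabla h=0$, $Y\cdot\nabla u=\Gamma$, and

$$\operatorname{div}Y=[\nabla u,\nabla h]\,h+|\nabla h|^2\Delta u-(\nabla h\cdot\nabla u)\Delta h=2d\,V\cdot\nabla h .$$

Integrating $u\,\theta(h)\operatorname{div}Y$ by parts gives (8).

Since $\mathbb E[V\cdot\nabla(hu)]=0$, we have $\mathbb E|V|^2=-2\,\mathbb E[u\,V\cdot\nabla h]$. So (8) with $\theta=1$ gives $\mathbb E\Gamma=d\,\mathbb E|V|^2$. Explicitly, $V=2d^2\big((x^TAx)Bx-(x^TBx)Ax\big)$. For a standard Gaussian vector $z$, Wick's formula gives

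$$
\begin{aligned}
\mathbb E[(z^TAz)^2\,z^TB^2z]&=2\|A\|_F^2\|B\|_F^2+8\operatorname{tr}(A^2B^2),\\
\mathbb E[(z^TAz)(z^TBz)(z^TABz)]&=8\operatorname{tr}(A^2B^2).
\end{aligned}
$$

Hence $\mathbb E|(z^TAz)Bz-(z^TBz)Az|^2=4\|A\|_F^2\|B\|_F^2=(d+2)^2/d^2$. Dividing by $\mathbb E|z|^6=d(d+2)(d+4)$ and multiplying by $4d^4$ gives $\mathbb E|V|^2=4d\frac{d+2}{d+4}$. ∎

*Proof of Theorem 3(b).* Since $\mathbb Eh^4\le C$, we have $\mathbb E[h^2\mathbf 1_{|h|\le M}]\ge\frac12$ for a large absolute constant $M$. So $c_1\ge\frac12\min_{[-M,M]}g'$, and part (a) gives the upper bound.

For the lower bound, assume $\delta>0$ and apply Lemma 11 with $u=\psi/\|\psi\|$. Hypercontractivity shows that $\nabla h$, $\nabla u$, $\nabla P_2f$ and $V$ have $L^8$ norm $O(\sqrt d)$. Together with Lemma 2, this gives

$$\|V\cdot\nabla h\|\le Cd,\qquad\|V\cdot\nabla\phi\|\le Cd,\qquad\|\Gamma\|\le Cd^2 .$$

By Cauchy–Schwarz, $\mathbb E[\Gamma\mathbf 1_{|h|>M}]\le Cd^2/M$. Since $\mathbb E\Gamma\ge2d^2$, taking $M$ large gives $\mathbb E[g'(h)\Gamma]\ge cd^2$.

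Integration by parts gives $\mathbb E[f\,V\cdot\nabla\phi]=-\mathbb E[\phi\,g'(h)\,V\cdot\nabla h]$. Insert the decomposition of Lemma 10. The term $U(h)$ contributes zero, by Lemma 3 applied to $h$. By (8) and Lemma 9,

$$
\mathbb E[f\,V\cdot\nabla\phi]=\frac{\|\psi\|}{2d}\,\mathbb E[g'(h)\Gamma]-\mathbb E[e\,g'(h)\,V\cdot\nabla h]\ge c\,d\,\delta-C\sqrt d\,\delta .
$$

By Lemma 3, the left side is at most $Cd\sqrt{\mathcal E(f)}$. Hence $\sqrt{\mathcal E(f)}\ge c\delta$ for large $d$. ∎

## E Proofs for Section 5

*Proof of Theorem 4.* We may assume $g(0)=0$, so $\|f^*\|\le1$. Write $x=z/|z|$ with $z$ standard Gaussian. Then $|z|^4h$ is a multiple of a sum of $r$ i.i.d. centered variables. The central limit theorem and the concentration of $|z|$ show that $h$ converges in law to $Z$. By hypercontractivity, expectations of continuous functions of polynomial growth converge as well.

Let $F=2\sum_{j\le r}|\zeta_j|^2-1$. Then $F\in\mathcal H_2$, and

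$$\|F\|^2=\frac2{d+2},\qquad|\nabla F|^2=4(1-F^2),\qquad\nabla h\cdot\nabla F=8h(1-F).$$

The last identity follows from Euler's relation.

**The learned feature.** The target is invariant under each map $\zeta_j\mapsto i\zeta_j$, under permutations of $\zeta_1,\dots,\zeta_r$, and under orthogonal maps of the remaining coordinates. The only invariant elements of $\mathcal H_2$ are the multiples of $F$. Therefore

$$\phi:=\mathbb Kf^*/\gamma_2=\text{const}+bF+T_2f^* .$$

Using $\Delta F=-2dF$ and integrating by parts,

$$
b=\frac{\mathbb E[\nabla f^*\cdot\nabla F]}{2d\,\|F\|^2}=\frac{2(d+2)}d\,\mathbb E[g'(h)\,h\,(1-F)]\longrightarrow2\,\mathbb E[g'(Z)Z]=2\,\mathbb Eg''(Z)>0 .
$$

**The vector field.** Let $X$ generate the rotation $\zeta_j\mapsto e^{it}\zeta_j$ for all $j\le r$. Define $\tilde h$ as $h$ is defined, with the imaginary part in place of the real part. Then $\operatorname{div}X=0$, $|X|\le1$, $X\cdot\nabla F=0$ and $X\cdot\nabla\tilde h=4h$. Put

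$$V=h\nabla F-\tfrac14\big(8-(2d+8)F\big)\,\tilde h\,X .$$

Each of the two fields in this difference has divergence $(8-(2d+8)F)h$, so $\operatorname{div}V=0$. By hypercontractivity, $\|V\|_4\le C\sqrt d$.

**Conclusion.** Consider

$$S=\frac{V\cdot\nabla\phi}{4b}=h(1-F^2)+\frac{V\cdot\nabla T_2f^*}{4b}.$$

By Lemma 2, $\|S-h\|\le C/d+C\sqrt d\cdot d^{-3/4}\le Cd^{-1/4}$ for large $d$. By Lemma 3, $\mathbb E[S\mid\phi]=0$. Hence $\|\mathbb E[h\mid\phi]\|\le Cd^{-1/4}$. Finally,

$$
\mathbb E[f^*h]=\mathbb E\big[(f^*-\mathbb E[f^*\mid\phi])\,h\big]+\mathbb E\big[f^*\,\mathbb E[h\mid\phi]\big]\le\sqrt{\mathcal E(f^*)}+Cd^{-1/4},
$$

and the left side tends to $\mathbb E[g(Z)Z]=\mathbb Eg'(Z)$. ∎
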